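# A SHORT PROOF OF THE DOMAIN ADAPTATION BOUND FOR LISTWISE RANKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Domain adaptation bounds control how much worse a model performs on a target domain than on its source. For listwise ranking, Xian et al. (2022) give such a bound in terms of the Wasserstein distance between list representations, and derive it by differentiating the Plackett-Luce model. We give a short proof without derivatives, which also halves the coefficient and removes the joint risk term. One qualification is necessary. The original argument tacitly uses a single labeling of the feature space for both domains, and we show that the bound is false as printed if this is not assumed. We therefore prove it with that assumption made explicit. Under the printed assumptions alone, the same argument gives a corrected bound whose additional term has the best possible coefficient.

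## 1 INTRODUCTION

Rankers are often trained where relevance labels are plentiful and deployed where they are scarce. One way to help them transfer is to learn features whose distribution is nearly the same on both domains. Xian et al. (2022, Theorem 2) support this practice for ranking with the bound

$$\mathcal E_T(h\circ g)\le \mathcal E_S(h\circ g)+2K\cdot W_1(\mu_S^Z,\mu_T^Z)+\lambda_g^*,\qquad K:=2L_uL_yL_g+BL_h\sqrt\ell, \tag{1}$$

whose notation is recalled below. Their proof estimates the gradients of the expected utility in the labels and in the predicted scores. The second estimate applies the product rule to a sum of $\ell!$ products of softmax terms. The risks are then compared through an auxiliary scorer.

Our proof replaces these steps with one observation: *two Plackett-Luce distributions with nearby scores both contain almost all of a third, the one whose scores are their coordinatewise maximum*. This can be read off the mass function, and it yields a bound stronger than (1) in a few lines (Section 3).

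The original proof also takes the two domains to be labeled by the same Lipschitz function of the features, which its listed assumptions do not guarantee. Without this condition, (1) fails already for lists of two items, so the literal statement cannot be proved. Section 4 gives the counterexample and a bound that holds with no added assumption. All proofs are in Appendix A and use no result of the original paper.

## 2 PRELIMINARIES

**Learning to Rank.** A ranking problem consists of a distribution $\mu^X$ on a metric space $\mathcal X$ of length-$\ell$ lists and a labeling $y:\mathcal X\to\mathbb R^\ell_{\ge0}$. A permutation $r\in S_\ell$ gives item $i$ the rank $r_i$, and a ranking metric $u(r,y)\ge0$ measures its quality. Rankings are sampled from predicted scores as follows (Luce, 1959; Plackett, 1975).

**Definition 1** (P-L model). *For $s\in\mathbb R^\ell$, the Plackett-Luce distribution on $S_\ell$ is*

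$$P_s(r)=\frac{\exp(s_1+\cdots+s_\ell)}{\prod_{i=1}^\ell\sum_{j:\,r_j\ge i}\exp(s_j)}.$$

The regret of a ranking and the risk of a scorer $f:\mathcal X\to\mathbb R^\ell$ are

$$\rho(r,y):=\max_{r'\in S_\ell}u(r',y)-u(r,y),\qquad \mathcal E(f):=\mathbb E_{X\sim\mu^X}\,\mathbb E_{R\sim P_{f(X)}}[\rho(R,y(X))].$$

We write $\mathbb E[u(f)]$ for the same expectation with $u$ in place of $\rho$.

**Domain Adaptation.** The source $(\mu_S^X,y_S)$ and target $(\mu_T^X,y_T)$ are ranking problems, concentrated on their supports $\mathcal X_S$ and $\mathcal X_T$. Scorers have the form $h\circ g$, where $g$ maps $\mathcal X$ to a metric space $(\mathcal Z,d)$ and $h:\mathcal Z\to\mathbb R^\ell$ belongs to a class $\mathcal H$. All maps are measurable. The laws of $g(X)$ on the two domains are $\mu_S^Z$ and $\mu_T^Z$. The optimal joint risk is $\lambda_g^*:=\inf_{h'}(\mathcal E_S(h'\circ g)+\mathcal E_T(h'\circ g))\ge0$. Our results hold whether $h'$ ranges over $\mathcal H$ or over all scoring functions.

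**Definition 2** (Wasserstein-1). *$W_1(p,q)$ is the supremum of $\int\varphi\,\mathrm dp-\int\varphi\,\mathrm dq$ over integrable $1$-Lipschitz functions $\varphi:\mathcal Z\to\mathbb R$.*

## 3 GENERALIZATION BOUND FOR RANKING

Fix a feature map $g$. The following four assumptions are those listed by Xian et al. (2022), with Euclidean distance on $\mathbb R^\ell$.

**Assumption 1.** *For every $r$, the function $u(r,\cdot)$ takes values in $[0,B]$ and is $L_u$-Lipschitz.*

**Assumption 2.** *The labelings $y_S$ and $y_T$ are $L_y$-Lipschitz.*

**Assumption 3.** *Every $h\in\mathcal H$ is $L_h$-Lipschitz.*

**Assumption 4.** *Each of $g_S:=g|_{\mathcal X_S}$ and $g_T:=g|_{\mathcal X_T}$ has an $L_g$-Lipschitz inverse on its image.*

These give two $L_yL_g$-Lipschitz labelings of the features, $y_S\circ g_S^{-1}$ and $y_T\circ g_T^{-1}$. The original proof treats them as one. It builds its loss $\epsilon_{h,g}$ from the first labeling and then integrates that same Lipschitz function against both $\mu_S^Z$ and $\mu_T^Z$. We state this identification explicitly.

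**Assumption 5** (Implicit in the original proof). *The two labelings are restrictions of one $L_yL_g$-Lipschitz function on $g(\mathcal X_S)\cup g(\mathcal X_T)$. Given Assumptions 2 and 4, this means that*

$$\|y_S(x)-y_T(x')\|_2\le L_yL_g\,d(g(x),g(x'))\qquad\text{for all }x\in\mathcal X_S,\ x'\in\mathcal X_T.$$

Assumption 5 is automatic if Assumptions 2 and 4 are read as referring to a single $y$ and a single $g^{-1}$. It also allows distinct domains to be aligned perfectly, as long as lists with the same features have the same labels.

**Theorem 1.** *Under Assumptions 1 to 5, every $h\in\mathcal H$ satisfies*

$$|\mathcal E_T(h\circ g)-\mathcal E_S(h\circ g)|\le(2L_uL_yL_g+BL_h\sqrt\ell)\cdot W_1(\mu_S^Z,\mu_T^Z).$$

Since $W_1$ and $\lambda_g^*$ are nonnegative, Theorem 1 implies (1). It also implies the later version of the bound (Xian et al., 2023, Theorem 4.7), in which $2K$ is replaced by the larger coefficient $4(L_uL_yL_g+B\ell L_h)$.

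The argument applies equally to utilities. For binary labels, the reciprocal rank is $\mathrm{RR}(r,y)=\max_i y_i/r_i$. For general labels, $\mathrm{NDCG}=\mathrm{DCG}/\mathrm{IDCG}$, where $\mathrm{DCG}(r,y)=\sum_i y_i/\log(r_i+1)$ and $\mathrm{IDCG}(y)=\max_r\mathrm{DCG}(r,y)$.

**Corollary 2** (Bound for MRR). *Under Assumptions 2 to 5, with binary labels,*

$$\mathbb E_T[\mathrm{RR}(h\circ g)]\ge\mathbb E_S[\mathrm{RR}(h\circ g)]-(L_yL_g+L_h\sqrt\ell)\cdot W_1(\mu_S^Z,\mu_T^Z).$$

**Corollary 3** (Bound for NDCG). *Under Assumptions 2 to 5, if $\mathrm{IDCG}\ge U_{\min}>0$ on both supports, then*

$$\mathbb E_T[\mathrm{NDCG}(h\circ g)]\ge\mathbb E_S[\mathrm{NDCG}(h\circ g)]-\sqrt\ell\left(\frac{2L_yL_g}{U_{\min}\log2}+L_h\right)W_1(\mu_S^Z,\mu_T^Z).$$

## 4 GENERALIZATION WITHOUT A SHARED LABELING

In binary classification, the joint risk accounts for any disagreement between the two labelings. In ranking it need not, because different labels can share an optimal ranking while penalizing the other rankings differently.

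**Proposition 4.** *Assumptions 1 to 4 imply neither (1) nor its later version, even when $\ell=2$, $u=\mathrm{RR}$, $y_S=y_T$, and $g$ is injective.*

To correct the bound, we measure how far Assumption 5 fails at a target list $x'$. Writing $a_+=\max(a,0)$, let

$$\delta(x'):=\sup_{x\in\mathcal X_S}\big(\|y_S(x)-y_T(x')\|_2-L_yL_g\,d(g(x),g(x'))\big)_+,\qquad \Delta_g:=\mathbb E_{X'\sim\mu_T^X}[\delta(X')].$$

Under Assumption 5, $\Delta_g=0$. In general, if $x'$ has the same features as a source list $x_0$, then $\delta(x')$ is simply the label difference $\|y_S(x_0)-y_T(x')\|_2$.

**Theorem 5.** *Under Assumptions 1 to 4 alone, every $h\in\mathcal H$ satisfies*

$$\mathcal E_T(h\circ g)\le\mathcal E_S(h\circ g)+K\cdot W_1(\mu_S^Z,\mu_T^Z)+2L_u\Delta_g.$$

*The factor $2$ in the last term cannot be lowered, even if $\lambda_g^*$ and any multiple of $W_1$ are added to the right side.*

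## 5 RELATED WORK

**Domain Adaptation.** The setting and the bound (1) are due to Xian et al. (2022; 2023), who build on Ben-David et al. (2007) and Shen et al. (2018). We keep their plan of comparing risks through a Lipschitz function of the features. Terms that measure label disagreement, as $\Delta_g$ does, appear in Ben-David et al. (2010) and Zhao et al. (2019), and Courty et al. (2017) transport features and labels jointly. Johansson et al. (2019) study the information lost by non-invertible representations.

**Stability of the Plackett-Luce Model.** Besides direct differentiation, we know of two routes to estimates like Lemma 6 below. Taturyan et al. (2026, proof of Lemma 2) decompose the KL divergence over the positions of the ranking and apply Pinsker's inequality. Alternatively, one can represent the model as sorting Gumbel-perturbed scores (Yellott, 1977) and differentiate the noise density (Abernethy et al., 2016; Berthet et al., 2020). Our argument needs no divergence inequality, latent representation or gradient. It uses only that the denominator in Definition 1 is increasing in the scores.

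Two ingredients are classical. Comparing distributions through a common minorant goes back to Doeblin, and the infimum in the proof of Theorem 1 is the extension formula of McShane (1934). We have not seen the coordinatewise maximum used to produce a minorant for the P-L model.

## 6 CONCLUSION

Under the shared labeling that its original proof uses, the adaptation bound for listwise ranking follows from one monotonicity property of the P-L mass function, with half the coefficient and no joint risk. Without a shared labeling the bound fails, and the same proof supplies the missing term.

## A OMITTED PROOFS

The main theorem needs only the following lemma.

**Lemma 6.** *For all $F:S_\ell\to[0,B]$ and $s,t\in\mathbb R^\ell$, we have $\mathbb E_{P_t}[F]-\mathbb E_{P_s}[F]\le B\|s-t\|_1$.*

*Proof.* Let $\tau:=\|s-t\|_1$, and let $m$ be the coordinatewise maximum of $s$ and $t$. Lowering the scores from $m$ to $s$ multiplies the numerator in Definition 1 by at least $e^{-\tau}$ and does not increase the denominator. Hence $P_s\ge e^{-\tau}P_m$, and likewise $P_t\ge e^{-\tau}P_m$. Using these two facts in turn,

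$$\sum_rF(r)\big(P_t(r)-P_s(r)\big)\le\sum_rF(r)\big(P_t(r)-e^{-\tau}P_m(r)\big)\le B(1-e^{-\tau})\le B\tau.\qquad\square$$

*Proof of Theorem 1.* Let $\epsilon_S(x):=\mathbb E_{R\sim P_{h(g(x))}}[\rho(R,y_S(x))]$, and define $\epsilon_T$ likewise. By Assumption 1, $\rho(r,\cdot)$ takes values in $[0,B]$ and is a difference of two $L_u$-Lipschitz functions. For $x\in\mathcal X_S$ and $x'\in\mathcal X_T$, changing first the labels and then the scores gives

$$\epsilon_T(x')-\epsilon_S(x)\le2L_u\|y_T(x')-y_S(x)\|_2+B\|h(g(x'))-h(g(x))\|_1\le K\,d(g(x),g(x')). \tag{2}$$

The first inequality uses Lemma 6. The second uses Assumptions 3 and 5 and $\|\cdot\|_1\le\sqrt\ell\,\|\cdot\|_2$.

The function

$$\varphi(z):=\min\Big\{B,\ \inf_{x\in\mathcal X_S}\big(\epsilon_S(x)+K\,d(g(x),z)\big)\Big\}$$

takes values in $[0,B]$ and is $K$-Lipschitz, being an infimum of $K$-Lipschitz functions. We have $\varphi\circ g\le\epsilon_S$ on $\mathcal X_S$ by definition, and $\varphi\circ g\ge\epsilon_T$ on $\mathcal X_T$ by (2). Therefore

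$$\mathcal E_T(h\circ g)-\mathcal E_S(h\circ g)\le\int\varphi\,\mathrm d\mu_T^Z-\int\varphi\,\mathrm d\mu_S^Z\le K\cdot W_1(\mu_S^Z,\mu_T^Z).$$

Exchanging the domains gives the absolute value. $\square$

This completes the proof of the main result. We turn to the two corollaries.

*Proof of Corollaries 2 and 3.* Repeat the preceding proof with $B-u$ in place of $\rho$. This replaces $2L_u$ by $L_u$, and it uses Assumption 1 only at labels that occur on the supports. Both metrics have $B=1$.

RR is the restriction to binary labels of $\max_i\min(y_i,1)/r_i$, which is $1$-Lipschitz in $y$.

For NDCG, both $\mathrm{DCG}(r,\cdot)$ and $\mathrm{IDCG}$ are $(\sqrt\ell/\log2)$-Lipschitz by Cauchy-Schwarz. Let their values be $a\le b$ at $y$ and $a'\le b'$ at $y'$. Then

$$\left|\frac ab-\frac{a'}{b'}\right|\le\frac{|a-a'|}{b}+\frac{a'}{b'}\cdot\frac{|b-b'|}{b}\le\frac{2\sqrt\ell}{U_{\min}\log2}\|y-y'\|_2.\qquad\square$$

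It remains to prove the results of Section 4.

*Proof of Proposition 4.* An item is a pair $(a,b)\in\{0,1\}^2$, with relevance $\max(a,b)$ on both domains. The source list contains the items $(1,1)$ and $(0,1)$, and the target list contains $(1,0)$ and $(0,0)$, each in uniformly random order. Lists and features carry the Euclidean metric of $\mathbb R^{2\times2}$.

Let $g$ send each item $(a,b)$ to $(a,\eta b)$, where $\eta=1/200$. This map is injective and is an isometry on each support. Let $h_\theta$ score each item by $\theta$ times its first feature, and let $\mathcal H=\{h_\theta:0\le\theta\le\log3\}$. Assumptions 1 to 4 hold with $B=L_u=L_y=L_g=1$ and $L_h=\log3$. The two feature distributions differ by a translation of length $\sqrt2\eta$, so $W_1\le\sqrt2\eta$.

Both source items are relevant, so every scorer has source risk $0$. On the target, the irrelevant item is ranked first with probability $1/(1+e^\theta)$, at a regret of $1/2$. Thus

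$$\mathcal E_T(h_0\circ g)=\tfrac14,\qquad\lambda_g^*\le\mathcal E_T(h_{\log3}\circ g)=\tfrac18.$$

The coefficient of $W_1$ is less than $13$ in both versions of the bound. Either version would therefore give $\frac14\le\frac{13\sqrt2}{200}+\frac18<0.22$, which is false. $\square$

*Proof of Theorem 5.* For any $x_0\in\mathcal X_S$, Assumptions 2 and 4 and the triangle inequality give

$$\delta(x')\le\|y_S(x_0)-y_T(x')\|_2+L_yL_g\,d(g(x_0),g(x')).$$

So $\delta$ is finite, and taking $x=x_0$ in its definition shows equality when $g(x_0)=g(x')$. The same assumptions on the target make $\delta$ a $2L_yL_g$-Lipschitz function of $g(x')$, so it is measurable.

Without Assumption 5, inequality (2) holds with $2L_u\delta(x')$ added to its right side. The same function $\varphi$ then satisfies $\varphi\circ g\ge\epsilon_T-2L_u\delta$ on $\mathcal X_T$, and integrating as before proves the bound.

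For sharpness, modify the previous example. Set $\eta=0$, give both source items relevance $1/2$, and allow $\theta\in[-M,M]$. Let $u$ be $1$ plus the relevance of the top item minus that of the bottom item, clipped to $[0,2]$. Then $L_u=\sqrt2$, $\Delta_g=1/\sqrt2$ and $W_1=0$. All source risks vanish, while $\mathcal E_T(h_\theta\circ g)=2/(1+e^\theta)$. As $M\to\infty$, we get $\lambda_g^*\to0$ and $\mathcal E_T(h_{-M}\circ g)\to2=2L_u\Delta_g$. $\square$
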